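# Near-optimal memory for mining top-*K* frequent itemsets of fixed size from data streams

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much memory is needed to find the $K$ most frequent $l$-itemsets when transactions of at most $t$ items arrive in arbitrary order. Let $C=\binom tl$, let the $K$-th support be about $s\le 1/10$, and let it exceed the next support by at least $\Delta$, where $\Delta\le s/10$. Sampling needs memory about $A=ts/\Delta^2$. Wong and Fu gave the bound $B=C/s$ for independent data. We prove that, for every fixed $l$ and up to logarithmic factors, the optimal memory is $\min\{A,\sqrt{AB}\}$ for one pass and $\min\{A,B\}$ for any larger constant number of passes. The upper bounds are deterministic and hold for all $K$. The lower bounds hold for randomized algorithms and all $K\le 1+1/(25s)$. In the same sense, estimating all supports within $\epsilon\le1/300$ takes memory $\min\{t/\epsilon^2,\ t^{(l+1)/2}/\epsilon\}$, whereas counter-based methods use $t^l/\epsilon$. The one-pass algorithm keeps a sample and counts the errors of that sample. It also extends to sliding windows.

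**Keywords** Data stream · Top $K$ frequent itemsets · Memory lower bound · Deterministic algorithm · Sliding window

## 1. Introduction

Market baskets, click logs and packet traces can all be read as streams of transactions. Such a stream is too long to keep, so frequent patterns must be mined from a summary. The required size of this summary has been a basic question since Manku and Motwani (2002). It is well understood for single items. Itemsets are harder, because one transaction contains very many of them.

Suppose that there are $n$ transactions, each a possibly empty set of at most $t$ items. An *$l$-itemset* is a set of $l\le t$ items, so a transaction contains at most $C=\binom tl$ of them. The *support* $s(X)$ is the fraction of transactions containing $X$. The classical task is the following.

**Problem 1:** Estimate the support of every $l$-itemset within $\epsilon$.

Wong and Fu (2006) argued that users can choose the size of the answer more easily than a support threshold, and studied the top $K$ itemsets. Let $s_K$ be the $K$-th largest support of an $l$-itemset. We use the following quantitative form of their problem.

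**Problem 2:** Let $0<s\le 1/10$ and $0<\Delta\le s/10$. Given a stream with $s/2\le s_K\le s$, return $K$ distinct $l$-itemsets, each with support greater than $s_K-\Delta$.

A stream *has gap* $\Delta$ if $s_K-s_{K+1}\ge\Delta$. On such a stream, the only valid answer is the exact top $K$.

At constant confidence, the Chernoff-based algorithm of Wong and Fu keeps $O(C/s_K)$ entries, but its analysis assumes independent transactions. Their second algorithm needs no such assumption, and they note that no memory bound is known for it beyond single items. This leaves the question of what top $K$ mining costs when the data may arrive in any order. We answer it in terms of

$$A=\frac{ts}{\Delta^2},\qquad B=\frac Cs,\qquad \sqrt{AB}=\frac{\sqrt{tC}}{\Delta}.$$

Our results are listed below. In this list, $l$ is fixed, and we omit factors polylogarithmic in $n$, $t$, $1/\Delta$ and the number of items.

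(1) A deterministic one-pass algorithm solves Problem 2 with memory $\min\{A,\sqrt{AB}\}$ (Theorem 2).

(2) No randomized one-pass algorithm does better, even for $K=1$ and streams with gap $\Delta$ (Theorem 3).

(3) With any constant number of passes greater than one, the optimal memory is $\min\{A,B\}$ (Theorems 2 and 3). For small gaps, the expression of Wong and Fu is therefore the cost of *two* passes over arbitrary data.

(4) For $\epsilon\le1/300$, the optimal one-pass memory for Problem 1 is $\min\{t/\epsilon^2,\ t^{(l+1)/2}/\epsilon\}$ (Corollary 1).

(5) The bound in (1) also holds for a sliding window (Theorem 4).

For growing $l$, our upper and lower bounds differ by a further factor $8^l\,\mathrm{poly}(l)$. This factor is only $\mathrm{poly}(l)$ when $s$ or $\Delta$ is small enough.

## 2. Counters versus samples

There are two standard approaches. We compare them with the same conventions as above.

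A *counter-based* method passes every $l$-subset of every transaction to a frequent-items algorithm. Accuracy $\Delta$ then takes $C/\Delta$ counters.

A *sample-based* method keeps whole transactions. A uniform sample needs about $s/\Delta^2$ of them, which gives memory $A$. A carefully chosen sample can be smaller. The theorem of Banaszczyk (1998), used in the framework of Karnin and Liberty (2019), leads to about $\sqrt C/\Delta$ transactions. For pairs, this takes as much memory as the counters.

| One pass, arbitrary order | Memory | For $l=2$ |
|---|---|---|
| Counters | $C/\Delta$ | $t^2/\Delta$ |
| Uniform sample | $ts/\Delta^2$ | $ts/\Delta^2$ |
| Low-discrepancy sample | $t\sqrt C/\Delta$ | $t^2/\Delta$ |
| Optimal (this paper) | $\min\{ts/\Delta^2,\sqrt{tC}/\Delta\}$ | $\min\{ts/\Delta^2,\ t^{3/2}/\Delta\}$ |

The two approaches can help each other. In a sample of $N$ transactions, the squared errors of all the supports add up to about $C/N$ at most. So only about $C/(N\Delta^2)$ supports can be wrong by more than $\Delta$. Storing the sample together with corrections for these itemsets costs $Nt+C/(N\Delta^2)$, which is about $\sqrt{tC}/\Delta$ for the best $N$.

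The difficulty is that the errors are unknown once the data has gone. We shall therefore thin out the data in small steps, and count each large error at the moment it is made.

## 3. Corrected halving algorithm

Memory is measured in words. A word holds an item or an integer polynomial in $nt$. The answer is written after the last transaction has been read, and it need not be stored.

Apart from $t$ and $l$, the algorithm has one parameter, a positive integer $N$ that sets its memory. We use the following symbols.

| Symbol | Meaning |
|---|---|
| $Q_j$ | buffer at level $j\ge0$, holding at most $2N$ transactions of weight $2^j$ |
| $F^+,F^-$ | correction tables, each with $k=\lceil Nt/l\rceil$ counters |
| $\lambda$ | $9\lceil\ln(4NC)\rceil$ |
| $\tau$ | correction threshold $\sqrt{\lambda lC/t}$ |
| $h$ | number of levels at which a buffer has filled so far |
| $\alpha,\ \beta$ | error bounds $h\sqrt{\lambda/N}$ and $2h\tau/N$ |

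A full buffer is *halved*: $N$ of its transactions move to the next level, and the rest are dropped.

**Definition 1.** In a halving, let $c(X)$ be the number of transactions in the buffer that contain $X$, and let $c'(X)$ be the number of these that are kept. The *error* of $X$ is $D(X)=2c'(X)-c(X)$.

Each table is a weighted version of the summary of Misra and Gries (1982). To add weight to $X$, we increase its counter, creating it if necessary. If there are now $k+1$ counters, we subtract the smallest value from all of them and delete those that reach zero. An absent counter reads as zero.

**Definition 2.** Let $n\hat s(X)$ be the total weight of the buffered transactions containing $X$. The *corrected estimate* and the *lower estimate* of $X$ are

$$\tilde s(X)=\hat s(X)-\frac{F^+(X)-F^-(X)}{n},\qquad 
\underline s(X)=\max\Big\{\big(\sqrt{\hat s(X)}-\alpha\big)_+^2,\ \tilde s(X)-\beta\Big\},$$

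where $x_+=\max\{x,0\}$.

**Algorithm 1** Corrected Halving

```
 1: start with empty buffers and empty tables
 2: for every transaction T do
 3:    add T to Q_0;  j ← 0
 4:    while Q_j holds 2N transactions do
 5:       choose N of them as in Lemma 1
 6:       for every l-itemset X occurring in Q_j do
 7:          if D(X) >  τ then add weight 2^j·D(X)   to X in F+
 8:          if D(X) < −τ then add weight 2^j·|D(X)| to X in F−
 9:       end for
10:       move the chosen transactions to Q_{j+1};  empty Q_j;  j ← j+1
11:    end while
12: end for
13: when queried, return K itemsets with the largest lower estimates
```

Only itemsets occurring in a buffer or a table can have a positive lower estimate. Line 13 can therefore be carried out by enumerating these itemsets repeatedly.

### 3.1. Analysis

We begin with the two components. Lemma 1 is a standard derandomization of the Chernoff bound (see Chazelle, 2000), and Lemma 2 is the usual guarantee for the tables.

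**Lemma 1.** *A full buffer can be halved deterministically so that $D(X)^2\le\lambda c(X)$ for every $l$-itemset $X$. This takes $O(Nt)$ words and time polynomial in $N$, $t$ and $C$.*

**Proof:** Let $L=\lambda/9$. Pair up the transactions, and put $a_i(X)=\mathbf 1[X\subseteq T_{2i-1}]-\mathbf 1[X\subseteq T_{2i}]$. We keep $T_{2i-1}$ if $\xi_i=1$ and $T_{2i}$ if $\xi_i=-1$. Then $D(X)=\sum_i\xi_ia_i(X)$ and $\sum_i a_i(X)^2\le c(X)$.

If $c(X)\le4L$, every choice gives $D(X)^2\le c(X)^2\le\lambda c(X)$. There are at most $2NC$ other itemsets. For each of them, let $\theta_X<1/2$ be the largest power of two not exceeding $\sqrt{L/c(X)}$. Summing over these itemsets, define

$$\Phi_j=\sum_X\Big[\prod_{i\le j}\big(1+\theta_X\xi_ia_i(X)\big)+\prod_{i\le j}\big(1-\theta_X\xi_ia_i(X)\big)\Big].$$

We have $\Phi_0\le4NC\le e^L$. The average of $\Phi_j$ over the two values of $\xi_j$ is $\Phi_{j-1}$. Choosing the better value at each step gives $\Phi_N\le e^L$.

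All the products are positive, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $\theta_X|D(X)|-\theta_X^2c(X)\le L$, which gives

$$|D(X)|\le L/\theta_X+\theta_Xc(X)\le3\sqrt{Lc(X)}.$$

To evaluate $\Phi_j$, list the $l$-subsets of each transaction, skipping those contained in an earlier one. The products and partial sums are dyadic rationals of $O(N\log 2N+\log C)$ bits. They fit in $O(N+l)$ words. □

**Lemma 2.** *If a table with $k$ counters receives total weight $W$, each reading falls short of the weight given to that itemset by an amount between $0$ and $W/(k+1)$.*

**Proof:** A subtraction that lowers one counter by $u$ removes $(k+1)u$ from the table. At most $W$ can be removed in total. □

**Theorem 1.** *For every stream, at every time, and for every $l$-itemset $X$,*

$$\big|\sqrt{\hat s(X)}-\sqrt{s(X)}\big|\le\alpha,\qquad |\tilde s(X)-s(X)|\le\beta. \tag{1}$$

*Consequently,*

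$$0\le s(X)-\underline s(X)\le\min\{4\alpha\sqrt{s(X)},\ 2\beta\}, \tag{2}$$

*and for every $K$, each returned itemset has support at least $s_K-\min\{4\alpha\sqrt{s_K},2\beta\}$.*

**Proof:** At most $n/(2^{j+1}N)$ halvings occur at level $j$. Each changes the weighted count of $X$ by $2^jD(X)$.

*First bound in (1).* Let $nv_j$ be the true count of $X$ plus the changes made at levels below $j$. Then $v_0=s(X)$ and $v_h=\hat s(X)$. By induction on $j$, $nv_j$ equals the current weighted count of $X$ in $Q_0,\dots,Q_{j-1}$ plus $2^j$ times the number of transactions containing $X$ that ever entered $Q_j$.

Thus $v_j\ge0$, and the values $c(X)$ over all halvings at level $j$ sum to at most $nv_j/2^j$. Lemma 1 and the Cauchy–Schwarz inequality give

$$|v_{j+1}-v_j|\le\frac{2^j}{n}\sqrt{\lambda\cdot\frac{n}{2^{j+1}N}\cdot\frac{nv_j}{2^j}}\le\sqrt{\frac{\lambda v_j}{N}}.$$

It follows that $|\sqrt{v_{j+1}}-\sqrt{v_j}|\le\sqrt{\lambda/N}$. Summing over $j<h$ proves the bound.

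*Second bound in (1).* The changes with $|D(X)|\le\tau$ are not recorded. Their absolute values add up to at most $h\tau n/(2N)$.

For the recorded changes, Lemma 1 shows that in one halving

$$\sum_{X:\,|D(X)|>\tau}|D(X)|\le\frac1\tau\sum_XD(X)^2\le\frac{2N\lambda C}{\tau}.$$

So the tables receive total weight at most $hn\lambda C/\tau$. Both tables undercount, and they enter $\tilde s$ with opposite signs. By Lemma 2 and the definitions of $k$ and $\tau$,

$$|\tilde s(X)-s(X)|\le\frac{h\tau}{2N}+\frac{h\lambda C}{\tau k}\le\frac{h\tau}{2N}+\frac{h\tau}{N}\le\beta.$$

*Consequences.* By (1), $\underline s(X)\le s(X)$. Also by (1), $\underline s(X)$ is at least both $(\sqrt{s(X)}-2\alpha)_+^2$ and $s(X)-2\beta$. Hence $\underline s(X)\ge\varphi(s(X))$, where

$$\varphi(x)=\max\{0,\ x-4\alpha\sqrt x,\ x-2\beta\}.$$

This proves (2). Since $\varphi$ is nondecreasing, the true top $K$ itemsets have lower estimates at least $\varphi(s_K)$. The same is then true of every returned itemset, and so its support is at least $\varphi(s_K)$. □

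### 3.2. Memory consumption

**Theorem 2.** *For all $l$ and $K$, Problem 2 can be solved deterministically in one pass with*

$$O\big(l\log^4(nt)\cdot\min\{A,\sqrt{AB}\}\big)$$

*words, and in two passes with $O(lB)$ words.*

**Proof:** Algorithm 1 has at most $h+1$ nonempty buffers, and each table takes $O(kl)=O(Nt)$ words. It therefore uses $O((h+1)Nt)$ words.

If $h=0$, all estimates are exact. Otherwise $2N\le n$, and $h,\lambda,\tau$ are bounded by

$$\bar h=\log_2n,\qquad\bar\lambda=9\lceil\ln(2nC)\rceil=O(l\log(nt)),\qquad\bar\tau=\sqrt{\bar\lambda lC/t}. \tag{3}$$

Take

$$N=1+\Big\lfloor\min\big\{16\bar h^2\bar\lambda s/\Delta^2,\ 4\bar h\bar\tau/\Delta\big\}\Big\rfloor. \tag{4}$$

Then $\min\{4\alpha\sqrt s,2\beta\}<\Delta$, so Theorem 1 gives a valid answer. Substituting (4) gives the memory bound. The added 1 is absorbed because $t\le A$ and $t\le lC$.

The two-pass method is the familiar one (Misra and Gries, 1982; Karp et al., 2003). In the first pass, feed every $l$-subset to a table with $\lceil2C/s\rceil$ counters. By Lemma 2, every itemset with support at least $s/2$ retains a counter. In the second pass, count the retained itemsets exactly. □

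### 3.3. Discussion

The values $n$, $s$ and $\Delta$ are used only to choose $N$. A user can instead choose $N$ to suit the available memory, and supply $K$ at query time. Theorem 1 still applies.

The summary can also certify its answer. By (1), $s(X)$ is at most $\min\{(\sqrt{\hat s(X)}+\alpha)^2,\ \tilde s(X)+\beta\}$. If the lower estimates of the returned itemsets exceed this upper estimate for all other itemsets, the answer is the exact top $K$.

To mine several sizes $l$, as Wong and Fu do, we run one copy for each size.

## 4. Lower bounds

We now show that both memory bounds are nearly the best possible. The plan is to hide many bits in the supports of a database, while keeping every other support from rising noticeably above a common baseline.

We use two results on communication with shared random bits and success probability at least $2/3$.

* **Index** (Kremer et al., 1999). Alice has $x\in\{0,1\}^M$ and Bob has a position $i$. If Bob must learn $x_i$ from a single message, the message needs $\Omega(M)$ bits.
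* **Disjointness** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Alice and Bob have $x,x'\in\{0,1\}^M$ with at most one common 1. Deciding whether there is a common 1 needs $\Omega(M)$ bits, with any number of rounds.

### 4.1. Encoding bits in supports

Let $r\in\{1,l\}$, and define

$$q=r^2,\qquad p=\frac1{r^2+r},\qquad\Lambda=\Big(1+\frac1r\Big)^l=(pq)^{-l},\qquad z=\Big\lfloor\frac tl\Big\rfloor,\qquad m_0=\binom{t-z}{l-1},$$

$$\eta=16\Delta,\qquad\mathcal L=\ln\frac{10^5\,lC^2}{\Delta},\qquad\kappa=240\,l^2\mathcal L\sqrt\Lambda,\qquad n_0=\Big\lceil\frac{200\mathcal L}{\eta^2}\Big\rceil .$$

We have

$$z\ge t/(2l),\qquad C/6\le zm_0\le C. \tag{5}$$

Indeed, $zm_0/C=(zl/t)\prod_{j=0}^{l-2}\big(1-\frac{z-1}{t-1-j}\big)$. Each factor of the product lies in $[1-1/l,\,1]$, so the product lies in $[1/e,\,1]$.

**Lemma 3.** *Let $1\le m\le m_0$ be an integer and let $\kappa\eta\sqrt m\le b\le p^l$. Take $G=\lfloor p^l/b\rfloor$ disjoint groups of $tq$ items. One can mark $M\ge mz/(2\Lambda b)$ of the $l$-itemsets, each inside a group, and define databases $\mathcal D(x,\sigma)$ of $n_0$ transactions on these items, where $x\in\{0,1\}^M$ and $\sigma\in\{\pm1\}^M$, with the following property. For every $x$, with probability at least $0.99$ over a uniform $\sigma$:*

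*(a) each marked $X$ has support within $\eta/10$ of $b+\eta\sigma_Xx_X$;*

*(b) every other $l$-itemset has support at most $b+\eta/10$.*

**Proof:** Put $\gamma=\eta/b$ and $\rho=1/(120\,l^2\sqrt{\Lambda\mathcal L})$. The assumption on $b$ gives

$$\rho^2/(4\gamma^2m)\ge\mathcal L. \tag{6}$$

*Step 1: a random transaction in one group.* The items are pairs $(j,v)$, with an attribute $j\in\{1,\dots,t\}$ and a value $v\in\{1,\dots,q\}$. A transaction gives each attribute either one value or the blank $0$, which contributes no item. Call an itemset *proper* if its attributes are distinct. Only proper itemsets can occur.

Split the attributes into a set $Y$ of size $t-z$ and a set $Z$ of size $z$. For $j\in Y$, draw $y_j$ independently. Each nonzero value has probability $p$, and the blank has probability $1-qp=rp$. Define

$$\psi_v(y_j)=\mathbf 1[y_j=v]-\tfrac1r\mathbf 1[y_j=0].$$

Direct calculation gives

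$$\mathbb E\,\psi_v=0,\qquad\sum_{v=1}^q\psi_v(y_j)^2=1\ \text{ for every }y_j,\qquad\mathbb E\,\psi_v\psi_{v'}=p\,\mathbf 1[v=v']+p/r. \tag{7}$$

For a proper itemset $V$ on $Y$, let $\psi_V(y)=\prod_{(j,v)\in V}\psi_v(y_j)$.

Fix $m$ subsets of $Y$ of size $l-1$. Let $\mathcal V$ consist of the $mq^{l-1}$ proper itemsets whose attribute set is one of them. Mark $V\cup\{a\}$ for every $V\in\mathcal V$ and every item $a$ on $Z$. For each such $a$, put

$$u_a(y)=\gamma\sum_{V\in\mathcal V}\sigma_{V\cup\{a\}}\,x_{V\cup\{a\}}\,\psi_V(y),$$

and let $g_a$ be $u_a$ truncated to $[-\rho,\rho]$.

Given $y$, each $j\in Z$ independently takes the value $v$ with probability $p(1+g_{(j,v)}(y))$, and is blank otherwise. This is valid because $\rho\le1/r$ implies $qp(1+\rho)\le1$.

*Step 2: the probability of an itemset.* Write a proper $l$-itemset as $X=V\cup\{a_1,\dots,a_d\}$, where $V$ is its part on $Y$. Let $\mathbb E_V$ denote expectation over $y$ conditioned on agreeing with $V$. The transaction contains $X$ with probability

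$$\mu(X)=p^l\,\mathbb E_V\prod_{i=1}^d(1+g_{a_i}).$$

If $d=0$, this equals $p^l$. Assume now that $d\ge1$, so that $|V|\le l-1$. Put $H_i=\prod_{j<i}(1+g_{a_j})-1$, and note that $|H_i|\le2l\rho\le1$. Telescoping the product gives

$$\frac{\mu(X)}{p^l}=1+\sum_i\mathbb E_V[u_{a_i}]+\sum_i\mathbb E_V[u_{a_i}H_i]+\sum_i\mathbb E_V\big[(g_{a_i}-u_{a_i})(1+H_i)\big]. \tag{8}$$

For $V'\in\mathcal V$, the value $\mathbb E_V\psi_{V'}$ is 1 if $V'=V$ and 0 otherwise. So the first sum in (8) equals $\gamma\sigma_Xx_X$ if $X$ is marked, and 0 if it is not. The next two steps show that the other sums are small.

*Step 3: the second sum.* We claim that, for every function $H$ of $y$,

$$\sum_{V'\in\mathcal V}\big(\mathbb E_V[\psi_{V'}H]\big)^2\le\Lambda\,\mathbb E_V[H^2]. \tag{9}$$

Under the conditioning, $\psi_{V'}$ vanishes unless $V'=V_0\cup W$, where $V_0\subseteq V$ and $W$ uses no attribute of $V$. In that case $\psi_{V'}=\psi_W$. A given $W$ of size $w$ arises from at most $\binom{l-1}{w}$ choices of $V_0$.

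By (7), the Gram matrix of $\psi_1,\dots,\psi_q$ has norm $p+qp/r=1/r$. The Gram matrix of the functions $\psi_W$ with $|W|=w$ is block diagonal, with one block for each attribute set. Each block is the $w$-th tensor power of the former matrix, so the norm is $r^{-w}$. Therefore

$$\sum_{|W|=w}(\mathbb E_V[\psi_WH])^2\le r^{-w}\,\mathbb E_V[H^2].$$

Since $\sum_w\binom{l-1}{w}r^{-w}\le\Lambda$, the claim follows.

The signs occurring in $u_{a_i}$ do not occur in $H_i$. Fix all the other signs. Then $\mathbb E_V[u_{a_i}H_i]$ is a linear combination of independent uniform signs. By (9), its squared coefficients sum to at most

$$\gamma^2\Lambda(2l\rho)^2=\gamma^2/(3600\,l^2\mathcal L).$$

By Hoeffding's inequality, its absolute value exceeds $\gamma/(40l)$ with probability at most $2e^{-\mathcal L}$. Thus the second sum exceeds $\gamma/40$ in absolute value with probability at most $2le^{-\mathcal L}$.

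*Step 4: the third sum.* By (7), $\sum_{V'\in\mathcal V}\psi_{V'}(y)^2=m$ for every $y$. So for fixed $y$ we have $\mathbb E_\sigma u_a^2\le\gamma^2m$. Hoeffding's inequality and (6) also give $\Pr_\sigma[|u_a|>\rho]\le2e^{-2\mathcal L}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\sigma|g_a(y)-u_a(y)|\le\gamma\sqrt{2m}\,e^{-\mathcal L}.$$

By Markov's inequality, the third sum exceeds $\gamma/40$ in absolute value with probability at most $80l\sqrt{2m}\,e^{-\mathcal L}\le114\,lCe^{-\mathcal L}$.

*Step 5: all the groups.* Carry out this construction in every group. The number of marked itemsets is

$$M=Gmzq^l\ge \frac{mz(pq)^l}{2b}=\frac{mz}{2\Lambda b}.$$

To draw a transaction, choose each group with probability $b/p^l$, and use the empty transaction with the remaining probability.

There are $GCq^l\le C/b\le C/\Delta$ proper $l$-itemsets inside groups. By a union bound, the estimates of Steps 3 and 4 hold for all of them except with probability $116\,lC^2e^{-\mathcal L}/\Delta<0.01$. When they hold, the distribution satisfies (a) and (b) with $\eta/20$ in place of $\eta/10$.

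Finally, fix $x$ and $\sigma$, and draw $n_0$ transactions independently. By Hoeffding's inequality, some support differs from its probability by more than $\eta/20$ with probability at most $2(C/\Delta)e^{-\mathcal L}<1$. Let $\mathcal D(x,\sigma)$ be an outcome where this does not happen. □

### 4.2. Analysis

In this section an algorithm is *correct* if it solves Problem 2 with probability at least $0.9$ on every stream with $s/2\le s_K\le s$ and gap $\Delta$. Suppose Alice holds a prefix of the stream and Bob holds the rest. They can simulate $P$ passes by sending the contents of the memory $2P-1$ times. Below, $R$ denotes an $l$-itemset of new items.

**Lemma 4.** *Let $K=1$, let $m$ and $b$ be as in Lemma 3, and let $b\le3s/2$.*

*(a) A correct one-pass algorithm uses $\Omega(mz/(\Lambda b))$ bits.*

*(b) Suppose that $b=3s/2$, or that $r=1$ and $b=2^{1-l}s$. Then a correct $P$-pass algorithm uses $\Omega(mz/(\Lambda bP))$ bits.*

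**Proof:** The players share a random $\sigma$. Bob pads each stream to length $4n_0$ with empty transactions. We measure counts in units of $n_0$, so a lead of $\eta/4$ is a gap of $\Delta$. Numbers of copies are rounded down, which lowers a count by at most $1/n_0\le\eta/40$.

Note that $\eta\le b/\kappa\le s/160$. Whenever the conclusion of Lemma 3 holds for the databases used, the largest count below is within $3\eta$ of $3s$. Hence $s/2\le s_1\le s$.

(a) We solve Index, with positions identified with marked itemsets. Alice supplies $\mathcal D(x,\sigma)$. Bob holds $X$. He appends $(3s-b)n_0$ copies of the transaction $X$ and $(3s+\sigma_X\eta/2)n_0$ copies of $R$.

Suppose the conclusion of Lemma 3 holds. Before rounding, the count of $X$ minus the count of $R$ is within $\eta/10$ of $\eta\sigma_X(x_X-\tfrac12)$. All other counts are below $2s$. The stream therefore has gap $\Delta$, and its top itemset together with $\sigma_X$ determines $x_X$. Bob succeeds with probability at least $0.89$.

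(b) We solve Disjointness. Alice supplies $\mathcal D(x,\sigma)$. Bob appends $\mathcal D(x',\sigma)$ and $(3s+3\eta/2)n_0$ copies of $R$.

If $b=3s/2$, the two baselines already add up to $3s$. In the other case, each group has exactly $t$ items and $G\le1/(2s)$. For each group, Bob then adds $(3s-2b)n_0$ copies of the transaction consisting of the whole group. These take at most $1.5n_0$ places, so the length before padding is at most $3.81n_0$.

With probability at least $0.98$, the conclusion of Lemma 3 holds for both databases. Before rounding, a marked $X$ with $x_X=x'_X=\sigma_X=1$ then has count at least $3s+1.8\eta$. Every other itemset except $R$ has count at most $3s+1.2\eta$. So the stream has gap $\Delta$. Its top itemset is such an $X$ if one exists, and is $R$ otherwise.

Bob accepts if the output is not $R$. Without a common 1, he accepts with probability at most $0.12$. With a common 1, he accepts with probability at least $0.5-0.12=0.38$. A constant number of repetitions distinguishes the two cases. □

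When $\Delta$ is close to $s$, a simpler construction suffices. It adapts the reduction of Alon et al. (1999) for the most frequent item.

**Lemma 5.** *For $K=1$, a correct $P$-pass algorithm uses $\Omega(z/(sP))$ bits.*

**Proof:** Take $\lfloor1/(2s)\rfloor$ disjoint groups, each with $l-1$ fixed items and $z$ optional items. Note that $l-1+z\le t$. The optional items are the positions of a Disjointness instance.

For each group, each player supplies four copies of one transaction. It consists of the fixed items and the optional items at which that player has a 1. Bob adds six copies of $R$ and pads the stream to length $\lceil8/s\rceil$ with empty transactions.

A common 1 creates exactly one $l$-itemset with count 8. The count of $R$ is 6, and all other counts are at most 4. Thus $s/2\le s_1\le s$, the gap is at least $2/\lceil8/s\rceil\ge\Delta$, and the top itemset decides the instance. □

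**Theorem 3.** *Let $1\le l\le t$, let $s$ and $\Delta$ be as in Problem 2, and let $K\le1+1/(25s)$. Put $\Gamma=8^l\,l^7\log^2(t/\Delta)$. A correct randomized algorithm uses*

$$\Omega\Big(\frac{\min\{A,\sqrt{AB}\}}{\Gamma}\Big)\ \text{ bits with one pass},\qquad\Omega\Big(\frac{\min\{A,B\}}{P\,\Gamma}\Big)\ \text{ bits with }P\text{ passes}.$$

*This holds already for streams of length $O(l\log(t/\Delta)/\Delta^2)$ over $O(tl^2/\Delta)$ items. The factor $8^l$ can be omitted if $s\le(l+1)^{-2l}$. It can also be omitted if $\Delta$ is small enough in terms of $t$, $l$ and $s$.*

**Proof:** First let $K=1$. If $s\le(l+1)^{-2l}$, take $r=l$ and $b_0=3s/2$, so that $\Lambda<e$. Otherwise take $r=1$ and $b_0=2^{1-l}s$, so that $\Lambda=2^l$. In both cases,

$$b_0\le\min\{p^l,3s/2\},\qquad s\le\Lambda b_0\le5s.$$

Put $\Gamma_0=l\Lambda^2\kappa^2=O(\Lambda^3l^7\log^2(t/\Delta))$. It is enough to prove the bounds with $\Gamma_0$ in place of $\Gamma$.

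*Case 1: $b_0<\kappa\eta$.* Here $s/\Delta<16\Lambda\kappa$, so $A=O(\Lambda^2\kappa^2t/s)$. Lemma 5 and (5) give $\Omega(A/(P\Gamma_0))$ for every $P$.

*Case 2: $\kappa\eta\le b_0\le\kappa\eta\sqrt{m_0}$.* Apply Lemma 4(b) with $b=b_0$ and $m=\lfloor(b_0/(\kappa\eta))^2\rfloor$. We have

$$\frac{mz}{\Lambda b}\ge\frac{zb_0}{2\Lambda\kappa^2\eta^2}\ge\frac{zs}{2\Lambda^2\kappa^2\eta^2}=\Omega(A/\Gamma_0).$$

This again gives $\Omega(A/(P\Gamma_0))$ for every $P$.

*Case 3: $b_0>\kappa\eta\sqrt{m_0}$.* Take $m=m_0$. Lemma 4(b) with $b=b_0$ gives $\Omega(B/P)$, by (5). For one pass, we use Lemma 4(a) with the smaller baseline $b=\kappa\eta\sqrt{m_0}$. By (5),

$$\frac{m_0z}{\Lambda b}=\frac{\sqrt{z\cdot zm_0}}{\Lambda\kappa\eta}=\Omega\Big(\frac{\sqrt{tC}}{\sqrt l\,\Lambda\kappa\Delta}\Big)=\Omega\big(\sqrt{AB}/\Gamma_0\big).$$

As $\Delta\to0$, we have $\kappa\eta\to0$. For small $\Delta$, Case 3 therefore applies, and its $P$-pass bound has no loss. Its one-pass argument can then be run with $r=l$ whatever $s$ is, because $b\le\min\{p^l,3s/2\}$. This proves the last assertion.

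Now let $K>1$. In each hard stream, at least $n/25$ transactions are empty padding added by Bob, and no count exceeds $sn$. Bob uses this padding for $K-1$ disjoint new $l$-itemsets, each repeated $\lfloor sn\rfloor$ times. The top $K$ are these itemsets and the former top itemset, and the gap is unchanged.

The bounds on the length and the number of items follow from the constructions. □

**Corollary 1.** *Fix $l$ and let $\epsilon\le1/300$. Up to logarithmic factors, the optimal one-pass memory for Problem 1 is $\min\{t/\epsilon^2,\ t^{(l+1)/2}/\epsilon\}$. This holds both for deterministic algorithms and for randomized algorithms with success probability $0.9$.*

**Proof:** For the upper bound, use (2), and choose $N$ by (4) with $s$ replaced by 1 and $\Delta$ by $\epsilon$. For the lower bound, returning an itemset with the largest estimate solves Problem 2 with $K=1$, $s=1/10$ and $\Delta=3\epsilon$. Finally, $C=\Theta(t^l)$ for fixed $l$. □

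### 4.3. Discussion

Wong and Fu suggest several devices for using their algorithm on dependent data. Theorem 3 shows that no such device can retain both exactness and the memory bound $B$ for all arrival orders, since $\sqrt{AB}/B$ grows linearly with $1/\Delta$. The theorem does not apply to independent data.

The exponential factor in $\Gamma$ cannot be removed in general. The next result shows that its base cannot be lowered below 4.

**Proposition 1.** *Let $l\ge3$, $t=36^l$, $s=1/10$ and $\Delta=\sqrt{t/C}$, so that $\min\{A,\sqrt{AB}\}=C/10$. Problem 2 can be solved in one pass, with probability $0.9$, using $4^{-l}C\cdot\mathrm{poly}(l,\log n)$ words.*

**Proof:** For a uniformly chosen transaction $T$ of the stream,

$$s(X)=\mathbb E\prod_{a\in X}\big(\mathbf 1[a\in T]-\tfrac12\big)-\sum_{V\subsetneq X}\big(-\tfrac12\big)^{l-|V|}s(V).$$

The product has absolute value $2^{-l}$, and the items of the stream form at most $(nt)^l$ itemsets of size $l$. Keep $O(4^{-l}l\log(nt)/\Delta^2)$ independent uniform transactions by reservoir sampling (Vitter, 1985). By Hoeffding's inequality, with probability $0.9$ they give the first term within $\Delta/5$ for all these itemsets.

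For each size $1\le j<l$, use Algorithm 1 to estimate all supports within $(2/3)^l\Delta/5$. The coefficients in the second term have total absolute value at most $(3/2)^l$, so this term is also known within $\Delta/5$.

The summary for $j=1$ contains every item with support at least $1/20$, and hence all items of the top $K$ itemsets. Among the itemsets formed from its items, return $K$ with the largest estimates. Their supports are at least $s_K-4\Delta/5$.

Up to a factor $\mathrm{poly}(l,\log n)$, the sample takes $4^{-l}t/\Delta^2=4^{-l}C$ words. Since $t\binom tj\le2lC$, the summaries take $(3/2)^l\sqrt C/\Delta=4^{-l}C$ words up to the same factor. □

## 5. Implementation

The halving in Lemma 1 takes polynomial time, but a quicker method is to choose the signs $\xi_i$ at random and check the result. By Hoeffding's inequality, an attempt fails with probability at most $4NCe^{-\lambda/2}<1/2$. We repeat until one succeeds. All guarantees still hold with certainty, and only the running time is random.

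For the check, each buffered transaction lists its $l$-subsets in lexicographic order, and a heap merges the $2N$ lists. Equal itemsets come out together, which gives $c(X)$ and $D(X)$. The merge takes $O(Nl)$ words and $O(NCl\log2N)$ time. A second merge performs lines 6–9.

Each table is kept in a search tree and a heap, with a common offset recording the subtractions. There are at most $n/N$ halvings in all. The expected amortized time per transaction is therefore $O(lC\log(2Nt))$, which is within a logarithmic factor of the time needed to write out its $l$-subsets when it has $t$ items.

## 6. Mining in a sliding window

Suppose now that supports are measured over the latest $w$ transactions. We use the hierarchy of blocks of Arasu and Manku (2004), and give each block memory in proportion to its length.

Fix $N$. If $N>w$, we simply store the window. Otherwise let $u=\lceil w/N\rceil\le2w/N$. For every $i\ge0$ with $2^iu\le w$, cut the stream into consecutive blocks of length $2^iu$. Run Algorithm 1 on each such block with parameter $2^i$. Discard a summary when the first transaction of its block leaves the window.

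**Theorem 4.** *Problem 2 can be solved deterministically for the latest $w$ transactions, at every time when this window satisfies $s/2\le s_K\le s$, with*

$$O\big(l\log^6(wt)\cdot\min\{A,\sqrt{AB}\}\big)$$

*words.*

**Proof:** At most $2N/2^i$ blocks of length $2^iu$ are kept, and each takes $O(2^it\log2w)$ words. The total is $O(Nt\log^22w)$.

Apart from at most $u-1$ transactions at each end, the window is a disjoint union of at most $J=2(1+\log_2N)$ complete blocks. Let $\bar h,\bar\lambda,\bar\tau$ be as in (3) with $n=w$. Suppose $X$ occurs $f$ times in one of these blocks. The length of the block is $u$ times its parameter. So, by (2), the lower estimate of this count falls short by at most

$$\min\big\{4\bar h\sqrt{\bar\lambda uf},\ 4\bar h\bar\tau u\big\}.$$

Add the estimated counts and divide by $w$. By the Cauchy–Schwarz inequality, the result is a lower estimate of $s(X)$ with error at most

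$$\frac2N+\min\Big\{4\bar h\sqrt{\frac{2\bar\lambda J\,s(X)}{N}},\ \frac{8\bar h\bar\tau J}{N}\Big\}.$$

Return $K$ itemsets with the largest such estimates. As in Theorem 1, the answer is valid if this error bound is below $\Delta$ at $s(X)=s$. That holds for some

$$N=O\big(l\log^4(wt)\cdot\min\{s/\Delta^2,\ \sqrt{C/t}/\Delta\}\big),$$

which gives the stated memory. □

## 7. Related work

Counter-based summaries go back to Misra and Gries (1982). Later methods include those of Manku and Motwani (2002) and Metwally et al. (2005), and Bhattacharyya et al. (2016) give optimal bounds for single items. Jin and Agrawal (2005) and Wong and Fu (2006) apply counters to itemsets. Kutzkov (2013) applies them to matrix products, which include pair counts. For pairs, his worst-case guarantee corresponds to $t^2/\Delta$ counters.

Sample sizes for top $K$ itemsets are studied by Pietracaprina et al. (2010) and Riondato and Upfal (2014). Repeated halving is a standard technique (Matoušek, 1995; Manku et al., 1998; Karnin and Liberty, 2019). Brönnimann et al. (2003) apply it to transactions, with a potential like that of Lemma 1. The step we add is to record the large halving errors in counters, which saves a factor $\sqrt t$ over low-discrepancy samples. In a different setting, Gopalan et al. (2025) correct a sample to reduce a cost from $1/\epsilon^2$ to $1/\epsilon$. Their protocol is for two communicating parties and needs two rounds.

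The closest lower bounds are those of Liberty et al. (2016) and Price (2014), who also encode bits in supports. For databases with $d$ items, Liberty et al. show that about $d/\epsilon^2$ bits are necessary when $1/\epsilon$ is at most a suitable power of $d$. With $d=t$, this gives the first term of Corollary 1 in their range. They also observe that no stream miner had been shown to use less memory than sampling. The second term of Corollary 1 does so for small $\epsilon$, however many items there are. Dagan and Shamir (2018) prove multi-pass lower bounds for the related task of finding a very weakly correlated set of coordinates in independent data.

To our knowledge, neither the upper nor the lower bound $\sqrt{tC}/\Delta$ was known for $l\ge2$, and neither was the joint dependence on $t$, $s$ and $\Delta$ for one or several passes.

## 8. Conclusion

For itemsets of any fixed size, we have determined up to logarithmic factors the worst-case memory for top $K$ mining in arbitrary order. When $A\le B$, sampling is optimal, even with a constant number of passes. When $A>B$, two passes need memory $B$, and one pass needs the geometric mean $\sqrt{AB}$. A deterministic algorithm attains the one-pass bound, over the whole stream or over a sliding window.

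Our results are theoretical, and we have not tested the algorithm experimentally. The exact logarithmic factors remain open. So do the exact dependence on large $l$ at intermediate accuracy, and the trade-off when the number of passes grows.
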